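# Exponential-Time Computation in the Gradient Flow of a ReLU Neuron

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that approximating the gradient flow of a single ReLU neuron under the hinge loss is EXP-complete. Hardness holds for bounded inputs, small Gaussian initializations, constant accuracy, and a training time linear in the number of examples. With inverse-polynomial accuracy, it extends to the square loss and to a trained second layer. Hence, without any complexity assumption, no deterministic polynomial-time algorithm follows the gradient flow of ReLU networks. The proof builds moving walls that make the flow perform exponentially many exact projections. The same construction shows that gradient descent can need a doubly exponentially small learning rate to follow the flow, whereas an exponentially small one suffices for smooth losses.

## 1 Introduction

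Many results on neural network training are proved for the gradient flow (GF) and then read as statements about gradient descent (GD). Elkabetz and Cohen [6] singled out the validity of this reading as an open question. For smooth losses, they showed that an exponentially small learning rate is sufficient and sometimes necessary. They also gave evidence that networks with homogeneous activations, initialized near zero, behave far better, and they proved an efficient discretization for deep linear networks. Their discretization bound needs a twice differentiable loss, so it leaves ReLU networks open. One might at least hope that some other algorithm follows the GF efficiently, as is possible for polynomial differential equations along curves of polynomial length [3]. Known hardness results do not exclude this. They concern global minimization, which is NP-hard for one neuron [14], online GD over an unbounded number of passes, which is PSPACE-hard [4], and general Lipschitz differential equations, which are PSPACE-complete [9]. All of them need an unproved complexity assumption to imply intractability.

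We answer the worst-case question by *determining the exact complexity of following the GF of a ReLU neuron with the hinge loss: it is EXP-complete* (Theorem 3.2). The time hierarchy theorem then rules out every deterministic polynomial-time method. The lower bound also holds for a two-layer network with the square loss, with both layers trained from near zero (Appendix A), which is within the class studied in [6]. For GD itself, we give datasets of size polynomial in $N$ on which every learning rate above $2^{-2^N}$ fails with high probability (Theorem 4.1). These are worst-case results, and they make no claim about natural data.

## 2 Walls

This section introduces walls, shows that a moving wall performs an exact projection, and assembles walls into a loss whose GF iterates a program.

Write $[t]_+=\max(t,0)$. A *ridge loss* is a function $E(\theta)=\text{const}+\sum_i c_i[\langle x_i,\theta\rangle-b_i]_+$. A solution of the GF is an absolutely continuous curve with $\dot\theta\in-\partial E(\theta)$ almost everywhere, where $\partial E$ is the Clarke subdifferential. Solutions exist from every point [2], and they satisfy
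$$\dot\theta=-\sum_i c_i\mu_i x_i .\tag{1}$$
Here the *multiplier* $\mu_i\in[0,1]$ equals $1$ if $\langle x_i,\theta\rangle>b_i$ and $0$ if $\langle x_i,\theta\rangle<b_i$. If $E$ is convex, the distance between two solutions is nonincreasing, so solutions are unique. All statements about derivatives hold for almost every time.

**Definition 2.1.** A **wall** with normal $a$ and offset $b$ is a term $[\langle a,z\rangle-b]_+$ of the loss, where $z$ is a block of parameters and $b$ may depend on the other parameters.

The goal of the section is Theorem 2.9: a ridge loss of polynomial size can run a program $2^N$ times in polynomial flow time. The following examples supply its parts.

### 2.1 Examples of walls

**Example 2.2** (A fixed wall). For $E(z)=[\langle a,z\rangle]_+$, the GF moves along a straight line and stops at
$$\Pi_a(z)=z-\frac{[\langle a,z\rangle]_+}{\|a\|^2}\,a,$$
the projection onto the half-space $\langle a,z\rangle\le0$. This is one GD step with Polyak's step size [16]. It is an instance of the observation of Dherin and Rosca [5] that, where flow lines are straight and have constant speed, one Polyak step lands exactly where the GF reaches zero loss.

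**Example 2.3** (Arithmetic). The map $\Pi_{-e_i}$ replaces $z_i$ by $[z_i]_+$. The map $\Pi_{-a}\circ\Pi_a$ projects onto $a^\perp$. For $a=e_i$ it clears $z_i$, and for $a=e_i\mp e_j$ it replaces $z_i$ by $(z_i\pm z_j)/2$.

**Example 2.4** (Gates). The function $u\mapsto|u|+2[b-u]_+$ is a sum of three walls. Its slope is $1$ above $[b]_+$ and at most $-1$ below $[b]_+$. The GF therefore drives $u$ to $[b]_+$ in finite time.

**Example 2.5** (An offset that vanishes often). For $1\le j\le m$, let
$$f_j(y)=\operatorname{dist}\big(y,\{2j-1+2mi:\ 0\le i<2^N\}\big).$$
After centering, this set is $\{m(\pm2^{N-1}\pm\dots\pm1)\}$. Hence $f_j(y)=|y_N|$, where
$$y_0=y-(2j-1)-m(2^N-1),\qquad y_i=|y_{i-1}|-m2^{N-i}.$$
This is the folding behind the sawtooth networks of [18].

### 2.2 Computing with walls: a simulation theorem

We need two lemmas. The first shows that the effect of a slowly moving wall depends only on its lowest offset. It is a one-dimensional case of Moreau's sweeping process [15].

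**Lemma 2.6.** *Let $\|a\|\ge1$ and let $b(t)$ be $1$-Lipschitz. Suppose that $\dot z=-\mu a$ on $[t',t]$, where $\mu$ is a multiplier of $[\langle a,z\rangle-b]_+$, and that $\langle a,z(t')\rangle\le b(t')$. Then*
$$z(t)=z(t')-\frac{\big[\langle a,z(t')\rangle-\min_{[t',t]}b\big]_+}{\|a\|^2}\,a .$$

*Proof.* Let $y=\langle a,z\rangle$ and $y^*=\min(y(t'),\min_{[t',t]}b)$. Where $y>b$, we have $\dot y-\dot b\le1-\|a\|^2\le0$, so $y\le b$ throughout. Since $y$ is nonincreasing, $y(t)\le y^*$. Where $y<y^*$ the multiplier vanishes, so $y$ never falls below $y^*$. Thus $y(t)=y^*$, and $z$ moves only along $a$. ∎

A *program* on $k\ge3$ registers is a list of instructions of the forms $z_i\leftarrow z_i\pm z_j$ with $i\ne j$, $z_i\leftarrow[z_i]_+$, and $z_i\leftarrow0$. It defines a positively homogeneous map $F:\mathbb R^k\to\mathbb R^k$.

**Lemma 2.7.** *Given a program, one can compute in polynomial time vectors $a_1,\dots,a_m\in\{0,\pm1\}^{k+1}$, each with one or two nonzero entries, such that for some $\lambda>0$ and all $z\in\mathbb R^k$,*
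$$\Pi_{a_m}\circ\dots\circ\Pi_{a_1}(z,0)=(\lambda F(z),0).$$

*Proof.* By homogeneity it suffices to treat one instruction. Example 2.3 handles clearing and positive parts.

When $z_{k+1}=0$, projecting onto $\{z_j=z_{k+1}\}$ puts $z_j/2$ in both coordinates. Call this *sharing* $z_j$. Sharing $z_j$ and then clearing $z_{k+1}$ halves $z_j$.

To add or subtract, halve $z_i$, share $z_j$, project onto $\{z_i=\pm z_{k+1}\}$, and clear $z_{k+1}$. Register $i$ now holds $(z_i\pm z_j)/4$. Halve $z_j$ once more and halve each register other than $i,j$ twice. This performs the instruction with $\lambda=1/4$. ∎

We now construct the loss. Fix a program $F$, the vectors of Lemma 2.7, and an integer $N\ge1$. Set $K=1000$ and $B=12K^2$. The parameter is $\theta=(p,q,s,u,z)\in\mathbb R^d$, where $p,q,s$ are scalars and $z\in\mathbb R^{k+1}$. Put $P=|p|$ and define the *phase*
$$\tau=7-28K^2q/P.$$
We use the following walls, whose number we denote by $J$. Their offsets will be proportional to the profiles $H$.

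| Role | Normal | Profile $H(p,q,s)$ |
|---|---|---|
| clearing | $\pm e_i$, for $i\le k+1$ | $BP[\tau]_+$ |
| loading | $-e_1$ | $H_1=2BP\lvert\tau-2\rvert-P$ |
| loading | $-e_2$ | $H_2=2BP\lvert\tau-4\rvert-\lvert s\rvert$ |
| running | $a_j$, for $j\le m$ | $BP\,f_j\big(2^{N+1}m(\tau-5)\big)$ |

We have $P\tau=7P-28K^2q$. By Example 2.5, all profiles are therefore obtained from $(p,q,s)$ by polynomially many additions, subtractions and positive parts, with large integer multiples formed by repeated doubling. Store each intermediate value $y$ as the pair $([y]_+,[-y]_+)$, perform one operation per layer, and copy the other values. This gives a bias-free ReLU network of polynomial size, with weights in $\{0,\pm1,\pm2\}$ and, say, $D-1$ hidden layers. The profiles are linear read-outs of its last layer.

Give each hidden unit $\nu$ a coordinate $u_\nu$. Let $\ell_\nu(\theta)$ be its preactivation, written as a linear form in the coordinates of the previous layer. For a wall $W$, let $a_W$ be its normal and $\ell_W(\theta)$ its read-out form. Define the convex loss
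$$E_0(\theta)=\kappa|q|+\sum_\nu\Big(|u_\nu|+2[\varepsilon\ell_\nu(\theta)-u_\nu]_+\Big)+\sum_W[\langle a_W,z\rangle-\varepsilon\ell_W(\theta)]_+ .$$
The factor $\varepsilon$ prevents a layer from disturbing the previous one, in the spirit of the decreasing gate weights of [10, 7]. Let $A\ge J$ be the sum of the absolute values of all coefficients of all the forms, and choose
$$R=Kd,\quad t_1=13RJ,\quad \kappa=\frac1{4Kt_1},\quad T=\frac{8K}{\kappa},\quad \varepsilon=\frac1{4AKT}.$$
Finally, let
$$\Omega=\{\theta:\ K^{-1}\le|p|\le K,\ \ K^{-1}\le q\le K,\ \ |s|\le K,\ \ \|(u,z)\|\le R\}.$$
By a union bound, $\Omega$ has standard Gaussian measure at least $1/2-6/K>0.49$.

**Proposition 2.8.** *For $\theta_0\in\Omega$, the GF of $E_0$ has the following properties on $[0,T]$.*

1. *The coordinate $q$ decreases strictly until it reaches $0$, which happens by time $T/4$, and then stays there. Throughout, $\tau$ is nondecreasing, $P\ge1/(2K)$, and $\|z\|\le t_1$.*
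2. *Once $\tau\ge6$, the vector $z$ is constant and is a positive multiple of $\big(F^{2^N}(1,\xi,0,\dots,0),0\big)$, for a number $\xi=\xi(\theta_0)$.*
3. *We have $\xi=M_2/M_1$, where $M_1$ and $M_2$ are within $1/(2K)$ of $|p_0|$ and $|s_0|$ respectively. The map $\xi$ is $L_0$-Lipschitz on $\Omega$ for an absolute constant $L_0$.*

*Proof.* The terms containing the forms $\ell$ contribute, through those forms, at most
$$\beta:=2\varepsilon A=\frac1{2KT}=\frac{\kappa}{16K^2}$$
to the speed of each of $p,q,s,u_\nu$. These coordinates thus have speed at most $4$, and each $\varepsilon\ell$ changes at rate at most $2\beta$.

*The phase.* Since $|\dot p|,|\dot s|\le\beta$, both $p$ and $s$ move by at most $1/(2K)$. So $1/(2K)\le P\le2K$ and $|s|\le2K$. We have $\dot q\in[-2\kappa,-\kappa/2]$ where $q>0$, and $\dot q>0$ where $q<0$. This proves the claim on $q$. While $q>0$,
$$P^2\frac{d}{dt}\frac qP\le-\frac{\kappa}{4K}+K\beta<0,$$
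so $\tau$ increases strictly until it equals $7$. On $[0,t_1]$ we have $q\ge1/K-2\kappa t_1=1/(2K)$, and hence $\tau\le0$.

*The gates.* Let $\Delta=u_\nu-[\varepsilon\ell_\nu]_+$. By Example 2.4, $\dot u_\nu\le-1+\beta$ where $\Delta>0$, and $\dot u_\nu\ge1-\beta$ where $\Delta<0$. So $|\Delta|$ decreases at rate at least $1-3\beta\ge1/2$ while it is positive. Since $|\Delta(0)|\le2R$, we get $\Delta=0$ for all $t\ge4R$ and all $\nu$.

By induction on the layer $l$, each $u_\nu$ then equals $\varepsilon^l$ times the value of its unit at $(p,q,s)$. From time $4R$ on, every wall therefore has offset exactly $\varepsilon^DH$.

*Clearing.* Since $\|\dot z\|\le2J$, we have $\|z\|\le9RJ$ on $[0,4R]$. Afterwards, all offsets are nonnegative as long as $\tau\le1$. A wall with nonnegative offset contributes $-\mu\langle a_W,z\rangle\le0$ to $\langle z,\dot z\rangle$. On $[4R,t_1]$ the clearing walls have offset zero and together contribute $-\|z\|_1$. So $\|z\|$ decreases at rate at least $1$ until it vanishes. Thus $z(t_1)=0$, and $z$ stays zero until $\tau=1$.

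*Loading and running.* Call a wall *open* if $H\ge6K$. An open wall has multiplier zero when $\|z\|<4K\varepsilon^D$, because $\|a_W\|\le\sqrt2$.

Divide the phases $[1,6]$ into the windows $[1,3]$, $[3,5]$, and $m2^N$ equal windows covering $[5,6]$. Since $BP\ge6K$, all walls are open at the endpoints of each window, and all but one are open throughout it. In the first two windows, the exceptions are the two loading walls. In the remaining windows, they are $a_1,\dots,a_m$ in cyclic order, each with minimum offset exactly $0$.

As long as $\|z\|<4K\varepsilon^D$, Lemma 2.6 applies in each window. The first two windows produce
$$z=\varepsilon^D(M_1,M_2,0,\dots,0),\qquad M_i=\max_{t\in[0,T]}\big(-H_i(\theta(t))\big).$$
The maximum may be taken over all of $[0,T]$, because $H_i$ is positive outside its window and nonpositive at its center. Each later window applies $\Pi_{a_j}$, and $\|z\|$ does not increase during it.

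Since $0\le M_i\le2K$, these formulas give $\|z\|\le3K\varepsilon^D$ at all intermediate times. By continuity, the bound $4K\varepsilon^D$ is never reached. For $\tau\ge6$ all walls are open, so $z$ is constant. Lemma 2.7 now gives item 2, and item 1 is also complete.

*The number $\xi$.* We have $-H_1\le P$, with equality at $\tau=2$, and $-H_2\le|s|$, with equality at $\tau=4$. This gives the bounds on $M_1$ and $M_2$. The Lipschitz constants of $H_1$ and $H_2$ depend only on $K$, and the GF of $E_0$ is nonexpansive. So $M_1$ and $M_2$ are Lipschitz in $\theta_0$ with absolute constants. The same holds for their ratio, since $M_1\ge1/(2K)$ and $M_2\le2K$. ∎

Define the *answer* $\operatorname{ans}(\theta_0)$ to be the last register of $F^{2^N}(1,\xi(\theta_0),0,\dots,0)$. The flow stores it in $z_k$, at a scale that can be doubly exponentially small. One concave term makes its sign visible. Define $x_0$ by $\langle x_0,\theta\rangle=\varepsilon z_k-q$, and write
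$$E(\theta)=E_0(\theta)-[\langle x_0,\theta\rangle]_+=\sum_{i=1}^{n-1}[\langle x_i,\theta\rangle]_+-[\langle x_0,\theta\rangle]_+ .\tag{2}$$
Every $x_i$ has norm at most $3$ and entries in $\varepsilon\mathbb Z$. The integers $n,d,T,1/\varepsilon$ and the time needed to build $E$ are polynomial in $N$ and the size of the program.

**Theorem 2.9.** *Let $\theta_0\in\Omega$ and $\operatorname{ans}(\theta_0)\ne0$. The GF of $E$ from $\theta_0$ is unique on $[0,T]$, and $G(t)=\langle x_0,\theta(t)\rangle$ stays below $2T$. If the answer is negative, then $G<0$ on $[0,T]$. If it is positive, then $G(t)\ge t/4$ on $[T/2,T]$.*

*Proof.* Along the GF of $E_0$, while $\tau\le6$,
$$q\ge\frac1{56K^3}>\frac1{128AK^3}=\varepsilon t_1\ge\varepsilon|z_k|,$$
so $G<0$. Every solution for $E$ agrees with the solution for $E_0$ until $G$ first vanishes. If the answer is negative, then $z_k<0\le q$ for $\tau\ge6$, and $G$ never vanishes.

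If the answer is positive, $G$ first vanishes at a time $t_*\le T/4$, when $q=\varepsilon z_k>0$. Along any solution for $E$, we have $\varepsilon|\dot z_k|\le\varepsilon(J+1)\le\beta$. By (1),
$$|\dot G-\mu_0-\kappa\zeta|\le2\beta$$
for some $\zeta\in[-1,1]$ that equals $1$ when $q>0$. Hence $\dot G>0$ where $q>0$, so $G$ becomes positive immediately after $t_*$. Also $1/2\le\dot G<2$ where $G>0$. This gives the stated bounds. After $t_*$, every solution follows the GF of the convex function $E_0-\langle x_0,\cdot\rangle$, so the solution is unique. ∎

## 3 Following the gradient flow is EXP-complete

We now turn Theorem 2.9 into a statement about training. A neuron predicts $[\langle x,\theta\rangle]_+$. Its hinge loss on $n$ examples with labels $y_i=\pm1$ is
$$L(\theta)=\frac1n\sum_i\big[1-y_i[\langle x_i,\theta\rangle]_+\big]_+ .$$
This is a ridge loss, since $[1-[t]_+]_+=1-[t]_++[t-1]_+$.

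The problem **Flow Prediction** takes a rational dataset, initialization, time and test input. It is promised that, at that time, either every GF solution predicts at least $1/8$ or every GF solution predicts $0$. The task is to decide which. Any algorithm that approximates the prediction of some solution with error below $1/16$ solves it.

Label $x_0$ in (2) by $+1$ and all other $x_i$ by $-1$. Then $L=1+E/n$ wherever $\langle x_0,\theta\rangle<1$. Put $\sigma=1/(2T)$. By homogeneity, solutions for $L$ in this region are the curves $\theta(t)=\sigma\Theta(t/(n\sigma))$, where $\Theta$ is a solution for $E$. For $\Theta(0)\in\Omega$ with nonzero answer, Theorem 2.9 keeps this curve in the region until time $n/2$ and gives
$$[\langle x_0,\theta(n/2)\rangle]_+\ \begin{cases}\ge1/8&\text{if }\operatorname{ans}(\Theta(0))>0,\\ =0&\text{if }\operatorname{ans}(\Theta(0))<0.\end{cases}\tag{3}$$

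It remains to choose the program. We use the stack encoding of Siegelmann and Sontag [17] in homogeneous form. Recall that EXP is the class of languages decidable in deterministic time $2^{\mathrm{poly}}$.

**Lemma 3.1.** *Let $\Lambda\in\mathrm{EXP}$. From a word $\omega$ one can compute in polynomial time a program $F$ and $N\le\mathrm{poly}(|\omega|)$ such that, for every $\xi$, the last register of $F^{2^N}(1,\xi,0,\dots,0)$ is positive if $\omega\in\Lambda$ and negative otherwise.*

*Proof.* Take a machine with two binary stacks, initially filled with zeros, that writes $\omega$ and then decides $\Lambda$. It has $\mathrm{poly}(|\omega|)$ states and halts within $2^N$ steps. Each state pushes a fixed bit, or pops a bit and branches on it, or is a halting state that does nothing.

Register $z_1$ holds a positive unit $\iota$, and $z_2$ is ignored. A stack $b_1b_2\dots$ is stored as $X=\iota\sum_i2b_i3^{-i}$. Each state has an indicator $e\in\{0,\iota\}$. We store these for all states except the initial one, whose indicator is $\iota$ minus their sum. Thus $(1,\xi,0,\dots,0)$ encodes the initial configuration.

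One pass computes the next configuration with unit $3\iota$. The top bit is read as
$$U=[3X-\iota]_+-[3X-2\iota]_+=\iota b_1.$$
The new stack value is $3X$ if the stack is untouched, $X+2b\iota$ after pushing $b$, and $9X-6U$ after popping. For $Y\in[0,3\iota]$, the quantity $[Y+3e-3\iota]_+$ equals $Y$ if $e=\iota$ and $0$ if $e=0$. Summing these selections over the states gives the new stacks. Selections with $Y\in\{3\iota,3U,3\iota-3U\}$ give the new indicators.

Compute these values in work registers, copy them back, and clear the work registers. Finally, set the last register to twice the new accepting indicator minus the new unit. This uses polynomially many instructions. ∎

**Theorem 3.2.** *Flow Prediction is EXP-complete. The hard instances have inputs of norm at most $3$, one positive example, and training time $n/2$, and all numerators and denominators in them are polynomially bounded. On these instances, the flow is unique and has the same outcome for all initializations in a set of $\mathcal N(0,\sigma^2I)$-measure at least $0.49$, where $1/\sigma$ is polynomially bounded.*

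*Proof.* Apply (3) to the program of Lemma 3.1. The set of initializations is $\sigma\Omega$. For a deterministic reduction, use its point with $p=q=\sigma$ and all other coordinates zero. Membership in EXP is Theorem B.2. ∎

**Corollary 3.3.** *There is $c>0$ such that no deterministic algorithm solves Flow Prediction in time $O(2^{S^c})$, where $S$ is the input length with all numbers written in unary.*

*Proof.* By the time hierarchy theorem [8], some $\Lambda\in\mathrm{EXP}$ cannot be decided in time $O(2^{|\omega|})$. Its instances have length at most $|\omega|^r$ for some $r$ and all long $\omega$. Take $c=1/(2r)$. ∎

The probability $0.49$ can be amplified. If $j$ copies of the dataset are placed on disjoint coordinates, they evolve independently, slowed down by the factor $j$. With probability at least $1-0.51^j$, some copy starts in $\sigma\Omega$ and reveals the answer.

Minimizing the loss on the datasets of Theorem 3.2 is easy. With one positive example, $L$ is the minimum of two convex piecewise linear functions, so two linear programs find a global minimizer. On these datasets, following the GF is provably harder than solving the training problem.

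## 4 Doubly exponentially small learning rates

Corollary 3.3 limits every algorithm. For GD we can prove much more. Consider GD on $L$ with constant learning rate $h$ and exact arithmetic, using a fixed choice of one-sided derivative at each kink. Its displacement is a piecewise constant function of the initialization, with few pieces along a segment. The GF, in contrast, can depend on the $2^N$-th binary digit of $\xi$.

**Theorem 4.1.** *There is $c>0$ such that, for all large $N$, there are a dataset with inputs of norm at most $3$, a scale $\sigma$, and a time $\bar t$, all of unary size polynomial in $N$, with the following property. Fix any $h\ge2^{-2^N}$ and any number of steps. With probability at least $1-e^{-cN}$ over a common initialization drawn from $\mathcal N(0,\sigma^2I)$, there is a training input on which the prediction of GD differs by at least $1/16$ from that of every GF solution at time $\bar t$.*

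*Proof.* Take a program that performs
$$z_2\leftarrow2z_2-2[2z_2-z_1]_+,\qquad z_k\leftarrow2z_2-z_1,$$
and build the dataset of Section 3 with $M=2^{N+1}$ passes. This program iterates the tent map. As a function of $\xi\in[0,1]$, the answer changes sign exactly at the points $(i+\frac12)2^{-M}$. So in any interval $I\subset[0,1]$, each strict sign occupies measure at least $|I|/2-2^{-M}$.

We first analyze this dataset with a learning rate $h'\ge2^{-2^N}/N$. Write the initialization as $\theta_0=\sigma\Theta_0$. Fix all coordinates of $\Theta_0\in\Omega$ except $s$, with $1\le|p|\le2$, and let $s$ range over $[0,3]$. By Proposition 2.8, $\xi$ is an $L_0$-Lipschitz function of $s$ whose image contains $[1/2,1]$.

Each GD step adds $h'/n$ times an integer combination of the $x_i$. The combination is determined by comparing each $\langle x_i,\theta\rangle$ with $0$ and $1$. Every iterate therefore satisfies
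$$\langle x_i,\theta\rangle\in\langle x_i,\theta_0\rangle+(h'\varepsilon^2/n)\mathbb Z .$$
Remove the values of $s$ at which $\langle x_i,\theta_0\rangle\in\{0,1\}+(h'\varepsilon^2/n)\mathbb Z$ for some $x_i$ with nonzero $s$-coordinate. This leaves $Q\le\mathrm{poly}(N)(1+1/h')$ intervals, and $Q\le2^M/8$ for large $N$. By induction on the step, all comparisons and all displacements are constant on each interval. Since $x_0$ has zero $s$-coordinate, the prediction of GD at $x_0$ is constant there too.

By (3), on each interval this prediction is off by at least $1/16$ whenever the answer has one particular sign. The images of the intervals under $\xi$ are intervals that cover $[1/2,1]$ up to finitely many points. An $L_0$-Lipschitz map enlarges measure by a factor of at most $L_0$. Hence the values of $s$ at which GD is off have measure at least
$$\frac1{L_0}\Big(\frac14-Q2^{-M}\Big)\ge\frac1{8L_0}.$$
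The Gaussian density is bounded below on $[0,3]$, and the conditions on the other coordinates hold with probability bounded below. So GD is off with probability at least an absolute constant $c>0$.

Finally, place $N$ copies of the dataset on disjoint coordinates and let $\bar t=Nn/2$. Each copy runs GD with $h'=h/N$ from an independent initialization. The probability that none is off is at most $(1-c)^N\le e^{-cN}$. ∎

### 4.1 Connection to smooth and piecewise constant dynamics

For a nonnegative $C^2$ loss whose Hessian has norm at most $C$, a learning rate of $e^{-C\bar t}$, up to polynomial factors, suffices to follow the GF until time $\bar t$ [6, Corollary 1]. Theorem 4.1 shows that no singly exponential bound in the size of the problem holds for ReLU networks. Li, Zhou and Yan [12] study a mismatch between the sensitivities of discrete and continuous ReLU training at activation boundaries. Our construction exploits such a mismatch over exponentially many crossings.

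Exponentially long piecewise linear paths were known for the Lasso regularization path [13]. In our flow, the pieces also carry out a computation whose memory is held in exponentially many digits of a few weights. This memory is what takes the problem from PSPACE-hardness, as in [4, 9], to EXP-hardness. For general vector fields that are constant on polyhedra, reachability is undecidable [1]. Appendix B uses the gradient structure to bound the number of pieces, and with it the complexity.

## 5 Conclusion

We showed that the GF of one ReLU neuron can perform exponentially many exact projections in polynomial flow time. Following it is EXP-complete for the hinge loss and EXP-hard for the square loss, and GD can need a doubly exponentially small learning rate. An efficient discretization theorem for ReLU networks must therefore assume more than bounded data, a small random initialization and uniqueness of the flow. We have not shown that a doubly exponentially small learning rate always suffices, and our EXP upper bound covers only ridge losses. The construction also relies on exact linear relations among the inputs, so it remains open whether randomly perturbed data make the GF tractable.

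## A Beyond the hinge loss

Here we treat the network $x\mapsto v[\langle x,w\rangle]_+$ with the averaged square loss. The outer weight starts at a rational $v(0)=\alpha\in(0,1]$ and may be frozen or trained. A frozen $v=1$ gives the single neuron, and an inverse-polynomial $\alpha$ puts both layers near zero.

**Theorem A.1.** *Let $\Lambda\in\mathrm{EXP}$. From a word $\omega$, and $\alpha$ in unary, one can compute in polynomial time a dataset with inputs of norm at most $3$ and labels in $\{0,\pm1\}$, a training input $x_0$, and positive rationals $\sigma,\bar t,\gamma$, all in unary, such that the following holds. For $w(0)\in\sigma\Omega$, every GF solution predicts at least $\gamma$ on $x_0$ at time $\bar t$ if $\omega\in\Lambda$, and predicts $0$ otherwise.*

*Proof.* Take the labeled examples $(x_i,y_i)$ of Theorem 3.2. For each $x=x_i$, add the inputs $-x$ and $\pm(x^{(j)}e_l-x^{(l)}e_j)$ for all coordinates $j<l$, with label $0$. Let $n'$ be the new number of examples, and let $C=\sum_{i<n}\|x_i\|^2\le9n$. By $[t]_+^2+[-t]_+^2=t^2$ and Lagrange's identity, half the mean squared error is
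$$\text{const}+\frac1{n'}\Big(vE(w)+\frac C2v^2\|w\|^2\Big).$$
Hence $n'\dot w\in-v\,\partial E(w)-Cv^2w$. If $v$ is trained, then also $n'\dot v=-E(w)-Cv\|w\|^2$. In that case $v^2-\|w\|^2$ is conserved, because $\langle g,w\rangle=E(w)$ for all $g\in\partial E(w)$.

Set $\bar t=n'/(900n)$ and $\sigma=\alpha/(675nT)$. Points of $\Omega$ have norm at most $T$, and elements of $\partial E$ have norm at most $3n$. So for $t\le\bar t$, as long as $|v-\alpha|\le\alpha/100$,
$$\|w\|\le\sigma T+1.01\alpha\cdot\frac{3n\bar t}{n'}\le\frac{\alpha}{100}.$$
This implies $|v^2-\alpha^2|\le10^{-4}\alpha^2$. By continuity, $|v-\alpha|\le\alpha/100$ on all of $[0,\bar t]$.

Define
$$r(t)=\exp\Big(-\frac C{n'}\int_0^tv^2\Big)\in[0.98,1],\qquad S(t)=\int_0^t\frac{v}{n'\sigma r},$$
and define $\Theta$ by $w(t)=\sigma r(t)\Theta(S(t))$. Since $\partial E$ is invariant under positive scaling, $\Theta$ solves the GF of $E$ from a point of $\Omega$. We have $\alpha\bar t/(n'\sigma)=3T/4$, so $S(\bar t)\in[T/2,T]$. By Theorem 2.9, the prediction is $0$ if $\omega\notin\Lambda$. If $\omega\in\Lambda$, it is at least $0.99\cdot0.98\,\alpha\sigma T/8\ge\gamma:=\alpha^2/(6000n)$. ∎

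The proof of Corollary 3.3 now applies to these models, with the accuracy given as part of the input.

## B The gradient flow has at most exponentially many pieces

Let $E$ be a rational ridge loss with $n$ terms on $\mathbb R^d$, and let $\theta_0$ and $\bar t$ be rational. In this appendix, "poly" refers to their binary length. By rescaling, assume that the $x_i$ are nonzero integer vectors and the $b_i$ are integers. The *pattern* of $\theta$ is the vector $\chi\in\{-,0,+\}^n$ of the signs of $\langle x_i,\theta\rangle-b_i$. The set $\partial E(\theta)$ depends only on the pattern.

A Lipschitz function has derivative zero almost everywhere on its zero set. So at almost every time with pattern $\chi$, the velocity is orthogonal to all $x_i$ with $\chi_i=0$. By (1), it equals the orthogonal projection $v_\chi$ of $-\sum_{\chi_i=+}c_ix_i$ onto $\{x_i:\chi_i=0\}^\perp$. There are thus at most $3^n$ velocities, each of polynomial bit length.

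The next proof bounds the length of a radial projection of the trajectory, an idea from the proof of the gradient conjecture [11].

**Lemma B.1.** *For every GF solution, $[0,\bar t]$ can be partitioned into $2^{\mathrm{poly}}$ intervals, possibly single points, on which the pattern is constant.*

*Proof.* There is $\rho=2^{-\mathrm{poly}}$ with two properties.

(a) Any family of the hyperplanes $\langle x_i,\theta\rangle=b_i$ that all meet one ball of radius $\rho$ has a common point.

(b) If a unit vector $e$ lies in the span of a family of the $x_i$, then $|\langle x_i,e\rangle|>\rho\|x_i\|$ for some member of the family.

For (a), Cramer's rule gives, for any inconsistent family, integers $|y_i|\le2^{\mathrm{poly}}$ with $\sum y_ix_i=0$ and $\sum y_ib_i\neq0$. Then $|\sum y_i(\langle x_i,\theta\rangle-b_i)|\ge1$ at every $\theta$. For (b), choose a basis from the family. Its Gram matrix has determinant at least $1$ and trace at most $2^{\mathrm{poly}}$, so its least eigenvalue is at least $2^{-\mathrm{poly}}$.

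Say that a time interval has *rank* $r$ if the hyperplanes met during it have a common point and their normals span a space of dimension $r$. The speed is at most $2^{\mathrm{poly}}$, so (a) splits $[0,\bar t]$ into $2^{\mathrm{poly}}$ intervals of rank at most $d$. On an interval of rank $0$ the pattern is constant. It therefore suffices to split an interval $I$ of rank $r\ge1$ into at most one interval of constant pattern and $2^{\mathrm{poly}}$ intervals of smaller rank.

Let $\theta^*$ be a common point of the hyperplanes met during $I$, and let $\mathcal S$ be the span of their normals. Let $w(t)$ be the orthogonal projection of $\theta(t)-\theta^*$ onto $\mathcal S$. The remaining terms of $E$ have a constant total gradient during $I$. Let $g$ be its projection onto $\mathcal S$, and put
$$V(w)=\langle g,w\rangle+\sum_{i\text{ met}}c_i[\langle x_i,w\rangle]_+ .$$
By (1), $\dot w=-g-\sum_{i\text{ met}}c_i\mu_ix_i$. Consequently
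$$\langle\dot w,w\rangle=-V(w),\qquad \frac{d}{dt}V(w)=-\|\dot w\|^2 .$$
So $\|w\|^2$ is convex in time. Its zero set is empty or an interval, and the pattern is constant there.

On each of the at most two remaining intervals, put $\hat w=w/\|w\|$ and $f=V(w)/\|w\|$. Then
$$\Big\|\frac{d\hat w}{dt}\Big\|=\frac{\sqrt{\|\dot w\|^2-f^2}}{\|w\|},\qquad \dot f=-\frac{\|\dot w\|^2-f^2}{\|w\|}\le0 .$$
The speed $\|\dot w\|$ takes values in a set $\mathcal V$ of size at most $3^n$. Hence $\|d\hat w/dt\|\le-\dot f\,\psi(f)$, where
$$\psi(y)=\sum_{v\in\mathcal V,\ v>|y|}(v^2-y^2)^{-1/2}.$$
Since $f$ is monotone and locally Lipschitz, the curve $\hat w$ has length at most $\int\psi\le\pi3^n$.

Cut the interval into at most $1+\pi3^n/\rho$ parts on which $\hat w$ has length at most $\rho$. Fix a value $e$ of $\hat w$ on one part. Every hyperplane met during that part satisfies $|\langle x_i,e\rangle|\le\rho\|x_i\|$. By (b), these normals do not span $\mathcal S$. The hyperplanes still contain $\theta^*$, so the part has rank less than $r$. ∎

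**Theorem B.2.** *The value at time $\bar t$ of some GF solution from $\theta_0$ can be computed exactly in time $2^{\mathrm{poly}}$.*

*Proof.* At the current point $\theta$, let $v$ minimize $E'(\theta;v)+\|v\|^2/2$, where $E'$ is the directional derivative. The function $E'(\theta;\cdot)$ is positively homogeneous and agrees with $E(\theta+\cdot)-E(\theta)$ near zero. The optimality condition therefore gives $-v\in\partial E(\theta+tv)$ for small $t>0$. Thus $\theta+tv$ solves the GF until the ray leaves the pattern $\chi$ that it first enters. In particular $v=v_\chi$, so a minimizer can be found by trying all $3^n$ candidates.

Follow this ray until its pattern changes or time $\bar t$ is reached, and repeat. Every partial path is a GF solution, and each step before the last ends with a change of pattern. Lemma B.1 bounds the number of steps by $2^{\mathrm{poly}}$.

A step that ends on hyperplane $i$ lasts $(b_i-\langle x_i,\theta\rangle)/\langle x_i,v\rangle$. So the new position and time are affine functions of the old ones, with rational coefficients of polynomial bit length. After $j$ steps, all numbers have $j\cdot\mathrm{poly}$ bits, and the total running time is $2^{\mathrm{poly}}$. ∎
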